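# Weighted lens depth: Sharp limits on the growth of the power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted lens depth compares Fermat distances on a manifold, and a power $p$ controls its sensitivity to the density. Existing consistency results keep $p$ fixed. We determine how fast $p\ge2$ can grow with the sample size $n$, for a positive $C^2$ density on a compact connected manifold without boundary, of dimension at least two. The empirical depth is consistent in probability at every point if and only if $p=o(\log n)$. The threshold is $\log n/\log\log\log n$ for almost sure consistency and $\log n/\log\log n$ for uniform consistency, in both cases with sharp constant $1$. For uniform data and $p$ proportional to $\log n$, we obtain a nondegenerate limit law in terms of continuum percolation. The proofs rest on an expansion of the sample Fermat distance that is valid for $2\le p=O(\log n)$.

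## 1 Introduction

A depth function orders the points of a space from the centre of a distribution outwards. The halfspace depth of Tukey (1975) and the simplicial depth of Liu (1990) rely on the linear structure of $\mathbb R^d$. The *lens depth* of Liu and Modarres (2011) needs only a distance $\rho$. For independent observations $X_1,X_2$, it is
$$\mathrm{LD}(x)=\mathbb P\big(\max\{\rho(x,X_1),\rho(x,X_2)\}\le\rho(X_1,X_2)\big).\tag{1}$$

Cholaquidis, Fraiman, Gamboa and Moreno (2020) took for $\rho$ the Fermat distance of power $p$, which favours paths through regions of high density. This gives the *weighted lens depth* $\mathrm{WLD}_p$. Its estimator $\widehat{\mathrm{WLD}}_{p,n}$ is computed from shortest paths through the sample. Their Theorem 2 asserts almost sure consistency at each point for fixed $p$, together with a rate that we neither use nor examine.

Their experiments suggest using large powers. The level sets follow the support more closely as $p$ increases, and they classify with powers up to $10$ and a few hundred observations per class. We ask how far consistency extends when $p=p_n\ge2$ grows with $n$. For a positive $C^2$ density on a closed connected manifold of dimension $d\ge2$, we prove the following.

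**Three thresholds.** Uniform, almost sure and weak consistency break down at
$$p=\frac{\log n}{\log\log n},\qquad p=\frac{\log n}{\log\log\log n},\qquad p\asymp\log n,$$
respectively. None of these depends on the dimension, the manifold or the density.

**A random limit.** If the data are uniform and $p_n\sim\lambda\log n$, the estimator has an explicit nondegenerate limit law, and its values at distinct points become independent. For other densities we identify the lower part of the asymptotic distribution.

**The cause.** For $p=O(\log n)$, the sample Fermat distance between two points that are not too close is a multiple of the population distance plus one local term for each endpoint, up to a polynomially small relative error.

As a first example, take the uniform distribution on a sphere, where the depth is $1/3$ everywhere. For $p_n\sim\lambda\log n$ the estimator converges in law to
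$$U^2\,\mathbf 1_{\{U<\alpha\}}+\tfrac13(1+\alpha+\alpha^2)\,\mathbf 1_{\{U\ge\alpha\}},$$
where $U$ is uniform on $[0,1]$ and $1-\alpha\in(0,1)$ is a percolation probability determined by $\lambda$.

The thresholds have a simple heuristic explanation. A path across the manifold makes about $n^{1/d}$ steps. If $x$ is the centre of an empty ball that would normally hold $k$ observations, the first step from $x$ costs as much as $k^{p/d}$ ordinary steps. It dominates when $p\log k>\log n$. The relevant $k$ has order $\log n$ at the worst point, order $\log\log n$ infinitely often at a fixed point, and order $1$ in probability. The main work is to show that nothing else goes wrong along the path.

For fixed $p$, convergence of the sample Fermat distance is due to Howard and Newman (1997), Hwang et al. (2016) and Groisman et al. (2022). Rates are given by Howard and Newman (2001) and García Trillos et al. (2023). Gallo et al. (2026) let the power vary along the path, but only by $O(1/\log n)$. The closest work is Chazal et al. (2023), on the choice of $p$. They compute the asymptotic variance for $d=1$ and bound moments for $d\ge2$, where they conjecture that the coefficient of variation grows exponentially in $p/d$. We know of no earlier consistency threshold for a diverging power.

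Two older ideas guided us. Cox and Durrett (1981) showed that, in lattice first-passage percolation, the edges at the endpoints determine the mode of convergence. The link between strongly disordered optimal paths and critical percolation is familiar in physics, see Cieplak et al. (1994).

### 1.1 Outline

Section 2 fixes the setting. Section 3 gives the expansion of the sample distance, and Section 4 the thresholds and the limit law. The proofs are in the Appendix.

## 2 Notation

Throughout, $(M,g_1)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $\rho_1$. The observations $X_1,X_2,\dots$ are iid with law $P_X$, which has a positive $C^2$ density $f$. We write $\mathcal X_n=\{X_1,\dots,X_n\}$. The population and sample Fermat distances are
$$\rho_p(x,y)=\inf_\gamma\int_\gamma f^{(1-p)/d},\qquad L_p(x,y)=\min\sum_{i=0}^{k-1}\rho_1(x_i,x_{i+1})^p.$$
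The infimum is over curves from $x$ to $y$. The minimum is over sequences with $x_0=x$, $x_k=y$ and all other terms in $\mathcal X_n$. The depth $\mathrm{WLD}_p$ is (1) with $\rho=\rho_p$, and $\mathrm{LD}=\mathrm{WLD}_1$. The estimator is
$$\widehat{\mathrm{WLD}}_{p,n}(x)=\binom n2^{-1}\sum_{i<j\le n}\mathbf 1\big\{\max\{L_p(x,X_i),L_p(x,X_j)\}<L_p(X_i,X_j)\big\}.\tag{2}$$

The powers $p=p_n$ are deterministic. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. Positive constants $c,C$ may change from line to line, but never depend on $n$ or $p$. We set
$$s_n=e^{\sqrt{\log n}},\qquad\kappa=\frac1{20d^2},$$
and call $x,y$ *separated* if $\rho_1(x,y)\ge n^{-1/(2d)}$.

## 3 The Fermat distance with a growing power

### 3.1 Basic concepts

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. A *path* is a finite sequence of points, and an *$r$-path* is one whose steps have length at most $r$. A path *reaches distance* $t$ if some vertex is at distance at least $t$ from the first one.

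Join two points of $\Pi\cup\{0\}$ when they are within distance $r$, and let $\theta(r)$ be the probability that the component of $0$ is infinite. Let $R$ be the infimum of the radii $r$ for which it is infinite. The critical radius $r_c=\inf\{r:\theta(r)>0\}$ lies in $(0,\infty)$. We use three known facts, see Meester and Roy (1996, Chapter 3), Penrose and Pisztora (1996) and Penrose (2003, Chapters 9 and 10).

- **(P1)** If $a<r_c$, an $a$-path from $0$ reaches distance $t$ with probability at most $Ce^{-ct}$.
- **(P2)** Let $b>r_c$ and $0<\epsilon<1/2$. Consider the graph of radius $b$ on the points of $\Pi$ in a cube of side $t$. For large $t$, with probability at least $1-e^{-ct}$, exactly one component has diameter greater than $\epsilon t$, and its diameter is at least $t-2b$.
- **(P3)** The function $\theta$ is continuous on $(r_c,\infty)$ and tends to $1$ at infinity.

In particular $\mathbb P(R\le r)=\theta(r)$ for $r\ne r_c$. Also $\theta(r)<1$ for every $r$, since the origin may be isolated.

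### 3.2 An expansion

Define the *exit cost* of $x\in M$ by
$$E_{p,n}(x)=\min\{L_p(x,X_i):\ i\le n,\ \rho_1(x,X_i)\ge s_nn^{-1/d}\}.$$

**Theorem 1.** *Let $2\le p=p_n\le K\log n$ for some constant $K$ and all large $n$. There are numbers $\mu_n>0$, depending only on $n,p,d$, such that w.o.p., for all separated $x,y\in M$,*
$$\left|\frac{L_p(x,y)-E_{p,n}(x)-E_{p,n}(y)}{\mu_n\,n^{(1-p)/d}\rho_p(x,y)}-1\right|\le n^{-\kappa}.$$
*For any $0<a<r_c<b$ and all large $n$, we have $a^p/s_n\le\mu_n\le s_nb^p$.*

This has the form of the theorem of Hwang et al. (2016), on which the fixed-power theory is based. The exit costs do not appear there because they are negligible for fixed $p$.

## 4 Weighted lens depth with a growing power

### 4.1 Consistency of the estimator

Two lemmas connect Theorem 1 with the depth. The first shows that near ties in (1) are rare.

**Lemma 1.** *For all $p\ge1$, $y\in M$, $r\ge0$ and $t>0$,*
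$$P_X\{z:|\rho_p(y,z)-r|\le t\}\le C^pt.$$

The second describes the exit costs. Measure lengths with $n^{1/d}\rho_1$. The *exit radius* $R_n(x)$ is the least $r$ such that some $r$-path from $x$, with all its other vertices in $\mathcal X_n$, reaches distance $s_n$. Put $G_n(r)=n^{-1}\#\{i\le n:R_n(X_i)>r\}$.

**Lemma 2.**

*(a) W.o.p., $R_n(x)^p\le n^{p/d}E_{p,n}(x)\le s_n^{d+1}R_n(x)^p$ for all $x$ and all $p\ge1$.*

*(b) For each $x$, $R_n(x)$ is bounded in probability and $R_n(x)^d=O(\log\log n)$ a.s. Moreover $\sup_xR_n(x)^d=O(\log n)$ a.s.*

*(c) For each $r>0$, $\limsup_nG_n(r)\le Ce^{-cr^d}$ a.s. Hence $G_n(r_n)\to0$ a.s. whenever $r_n\to\infty$.*

*(d) For distinct $x_1,\dots,x_k$, the variables $f(x_j)^{1/d}R_n(x_j)$ converge jointly in law to independent copies of $R$. This remains true if a fixed number of the $X_i$ are deleted.*

Write $\Delta_n(x)=|\widehat{\mathrm{WLD}}_{p_n,n}(x)-\mathrm{WLD}_{p_n}(x)|$.

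**Theorem 2.** *Let $p_n\ge2$ be any sequence.*

*(a) (Weak consistency.) If $p_n=o(\log n)$, then $\Delta_n(x)\to0$ in probability for every $x$. Otherwise this fails for $P_X$-almost every $x$.*

*(b) (Strong consistency.) If*
$$\limsup_n\frac{p_n\log\log\log n}{\log n}<1,$$
*then for every $x$, $\Delta_n(x)\to0$ a.s. If the lower limit of this ratio exceeds $1$, then for $P_X$-almost every $x$, $\limsup_n\Delta_n(x)>0$ a.s.*

*(c) (Uniform consistency.) If*
$$\limsup_n\frac{p_n\log\log n}{\log n}<1,$$
*then $\sup_x\Delta_n(x)\to0$ a.s. If the lower limit of this ratio exceeds $1$, then $\liminf_n\sup_x\Delta_n(x)\ge1/3$ a.s.*

The exit costs can be computed from the sample, and subtracting them gives an estimator that passes all three thresholds.

**Corollary 1.** *Define $\widetilde{\mathrm{WLD}}_{p,n}$ by (2), with $L_p(x,y)$ replaced by $L_p(x,y)-E_{p,n}(x)-E_{p,n}(y)$. There is $c_0=c_0(M,f)>0$ such that, if $2\le p_n\le c_0\log n$ for large $n$, then*
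$$\sup_x\big|\widetilde{\mathrm{WLD}}_{p_n,n}(x)-\mathrm{WLD}_{p_n}(x)\big|\to0\quad\text{a.s.}$$

### 4.2 Powers of order $\log n$

For $\lambda\in(0,\infty)$ set
$$r_*=r_c\,e^{1/(\lambda d)},\qquad\alpha=1-\theta(r_*)\in(0,1).$$
Let $\mathrm{BD}(x)=\mathbb P(\rho_1(x,X_1)\le\rho_1(X_1,X_2))$, the depth obtained by keeping one of the two balls that form the lens.

**Theorem 3.** *Let $p_n/\log n\to\lambda\in(0,\infty)$.*

*(a) Suppose that $f$ is constant. For distinct $x_1,\dots,x_k$, the variables $\widehat{\mathrm{WLD}}_{p_n,n}(x_j)$ converge jointly in law to $\psi(x_j,U_j)$, where the $U_j$ are independent and uniform on $[0,1]$, and*
$$\psi(x,u)=\begin{cases}u^2,&u<\alpha,\\ \alpha^2+2\alpha(1-\alpha)\mathrm{BD}(x)+(1-\alpha)^2\mathrm{LD}(x),&u\ge\alpha.\end{cases}$$

*(b) For general $f$, put $r_f=r_*(\min f)^{-1/d}$ and $F(r)=\int_M\{1-\theta(rf^{1/d})\}\,dP_X$. Then, for every $x$,*
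$$\min\big\{\widehat{\mathrm{WLD}}_{p_n,n}(x),F(r_f)^2\big\}\longrightarrow F\big(\max\{f(x)^{-1/d}R,\ r_f\}\big)^2\quad\text{in law.}$$

**Example 1 (Depth-depth plots).** On a round sphere with uniform data, symmetry gives $\mathrm{BD}=1/2$ and $\mathrm{LD}=1/3$, which yields the law stated in the Introduction. Now take two independent samples from this one distribution, and plot the two empirical depths of a test point against each other. In the regime of Theorem 3 the limiting point lies off the diagonal with probability $1-(1-\alpha)^2$.

For $d=2$, $\theta$ is also continuous at $r_c$ (Alexander, 1996), so $\alpha\to1$ as $\lambda\to\infty$. The limit law of the plotted point then tends to that of $(U_1^2,U_2^2)$, which fills the unit square although the two classes are identical.

## 5 Concluding remarks

On closed manifolds with a positive $C^2$ density, the estimator (2) remains consistent for slowly diverging powers, and Theorem 2 locates where each form of consistency stops. These limits belong to the estimator, as Corollary 1 shows.

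We have not treated the cases where the ratios in Theorem 2(b) and (c) tend to $1$, or the full limit law for a nonconstant density. Manifolds with boundary and densities that vanish are also outside our results.

## Appendix

All inequalities are for large $n$. We use the scales
$$\ell=\lceil\log^2n\rceil,\quad Q=\ell^{d+3},\quad H=Q^{d+2},\quad s=s_n,\quad h=n^{1/(4d^2)},\quad N=n^{1/d}.$$
Every power of $H$ is $o(s)$, and every power of $s$ is $o(h)$.

The *cost* of a path is the sum of the $p$th powers of its step lengths. Loops can always be erased. On $M$, lengths are measured with $D=N\rho_1$, and we write $T=N^pL_p$ and $E=N^pE_{p,n}$.

### Auxiliary lemmas

Until the end of the proof of Theorem 1, assume $2\le p\le K\log n$. Fix $0<a<r_c<b$ with $K\log(b/a)\le1/(80d^2)$, so that $(b/a)^p\le h^{0.05}$. It suffices to prove the bounds on $\mu_n$ for such $a,b$.

Let $W=B(0,2h^2)$ and $W'=B(0,h^2)$ be closed balls in $\mathbb R^d$. For a finite set $\omega\subset W$, let $T_\omega(u,v)$ be the least cost of a path in $\omega$ from $u$ to $v$. Let $\chi(v)$ be the least cost of a path in $\omega$ from $v$ that reaches distance $Q$. Call $\omega$ *regular* if the following hold.

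- **(R1)** Each cube of the unit grid contains at most $\ell$ points of $\omega$. Each ball of radius $\ell$ centred in $W$ contains at least one.
- **(R2)** Each path in $\omega$ that starts in $W'$ and reaches distance $\ell$ has a step longer than $a$.
- **(R3)** Each ball of radius $\ell$ centred in $W'$ contains a point $v\in\omega$ with $\chi(v)\le Hb^p$.
- **(R4)** For $u,v\in\omega\cap W'$, we have $T_\omega(u,v)\le H\{\chi(u)+\chi(v)+(1+|u-v|)b^p\}$.

**Lemma 3.** *W.o.p., $\omega=\Pi\cap W$ is regular.*

*Proof.* Property (R1) follows from Poisson tail bounds, and (R2) from (P1) and the Mecke formula.

Call $v\in\Pi$ a *hub* if a $b$-path from $v$ reaches distance $\ell/(4d)$. Apply (P2), with $\epsilon=1/(80d)$, to all cubes of side $\ell/d$ or $10\ell$ centred at integer points of $W$. The small cubes show that each ball of radius $\ell$ centred in $B(0,\frac32h^2)$ contains a hub. The large cubes show that two hubs of that region within distance $3\ell$ are joined by a $b$-path inside one cube. By (R1), this path has at most $\ell^{d+2}$ steps. Chaining hubs along a segment gives
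$$T_\omega(u,v)\le\ell^{d+2}(1+|u-v|)b^p\qquad\text{for hubs }u,v\in B(0,h^2+2Q).\tag{3}$$
Each hub within distance $\ell$ of $W'$ has another hub at a distance between $Q$ and $Q+2\ell$. So (3) implies (R3).

For (R4) we adapt the exploration argument of Chayes et al. (1985). Let $\xi$ be the probability that a $b$-path from $0$, with its other vertices in $\Pi\cap\{u_1>0\}$, reaches distance $\ell$. By (P2), with probability at least $1/2$ a cube of side $3\ell$ contains a component of diameter greater than $2\ell$. The point of this component with least first coordinate starts a translate of such a path. The Mecke formula gives $(3\ell)^d\xi\ge1/2$.

Fix $r\in[b,2\ell]$. Call $w\in\Pi$ *exposed* if an $r$-path inside $B(0,|w|)$ joins $0$ to $w$. Let $w_1$ be the exposed point of least norm, and $w_{k+1}$ the exposed point of least norm greater than $|w_k|+2\ell$. The norms $|w_k|$ are stopping times for the filtration generated by $\Pi\cap B(0,t)$, $t\ge0$.

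Condition on the process up to radius $|w_k|$. The half-space $\{u:\langle u-w_k,w_k\rangle>0\}$ is unexplored, so with probability $\xi$ it contains a $b$-path from $w_k$ that reaches distance $\ell$. This event makes $w_k$ a hub, and it is decided by radius $|w_k|+2\ell$. Hence, for $m=\ell^{d+1}$,
$$\mathbb P(w_1,\dots,w_m\text{ exist and none is a hub})\le(1-\xi)^m\le e^{-c\ell}.$$

Suppose that an $r$-path from $0$ reaches distance $Q$. For $t<Q$, its first vertex outside $B(0,t)$ is exposed and has norm at most $t+2\ell$. So $w_1,\dots,w_m$ exist and $|w_m|\le4\ell m<Q$. By the Mecke formula and a union bound, the following holds w.o.p. for all $v\in\Pi\cap W'$ and all radii $r=b(1+1/p)^j\le2\ell$, $j\ge0$: if an $r$-path from $v$ reaches distance $Q$, then an $r$-path inside $B(v,Q)$ joins $v$ to a hub. By (R1), the latter has at most $Q^{d+1}$ steps.

Let $r'$ be the longest step of a path attaining $\chi(v)$. If $r'\ge\ell$, a single step of cost at most $\chi(v)$ leads from $v$ to a hub. Otherwise take the least of the above radii with $r\ge r'$, for which $r^p\le3(\chi(v)+b^p)$. In both cases $v$ is joined to a hub in $B(v,Q)$ at cost at most $3Q^{d+1}(\chi(v)+b^p)$. Together with (3), this proves (R4). ∎

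Call $v$ *cheap* if $\chi(v)\le2H^3b^p$. In a regular set, (R3) supplies cheap points, and (R4) gives
$$T_\omega(u,v)\le H^5(1+|u-v|)b^p\qquad\text{for cheap }u,v\in W'.\tag{4}$$
Call a path in $\omega$ *efficient* if each of its subpaths costs at most twice the $T_\omega$-distance between the ends of that subpath. The next lemma confines the expensive steps of such a path to its two ends. Its proof uses the hole-filling iteration of Widman (1971).

**Lemma 4.** *Let $\omega$ be regular and $\gamma$ efficient. Then the steps of $\gamma$ have length at most $20\ell$. Suppose that $v\in B(0,h^2/2)$ is a vertex from which $\gamma$ reaches distance $H^2$ in both directions. Then the part of $\gamma$ from $v$ to the first later vertex at distance at least $Q$ from $v$ costs at most $2H^3b^p$. In particular, $v$ is cheap.*

*Proof.* Choosing points along a segment by (R1) gives
$$T_\omega(u,u')\le(1+|u-u'|/\ell)(3\ell)^p\qquad(u,u'\in\omega).\tag{5}$$
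A step of length $t\ell$ therefore satisfies $(t/3)^p\le2(1+t)$. Since $p\ge2$, this forces $t\le20$.

Put $v_0=v$, and let $v_{k+1}$ be the first vertex after $v_k$ at distance at least $Q$ from it. Define $v_{-k}$ in the same way along the reversed path. Consecutive $v_k$ are within distance $2Q$, so they exist and lie in $W'$ for $|k|\le m=\ell H$.

Let $\Sigma_k$ be the cost of $\gamma$ between $v_{-k}$ and $v_k$. For $k<m$ we have $\chi(v_{-k})+\chi(v_k)\le\Sigma_{k+1}-\Sigma_k$. With $\beta=H^3b^p$, efficiency and (R4) give
$$\Sigma_k\le2H(\Sigma_{k+1}-\Sigma_k)+\beta,\quad\text{that is,}\quad\Sigma_k-\beta\le\frac{2H}{2H+1}(\Sigma_{k+1}-\beta).$$
By (5), $\Sigma_m\le H^2(3\ell)^p$. Iterating, and using $p\log\ell=o(\ell)$, we get
$$\Sigma_1\le\beta+e^{-\ell/3}H^2(3\ell)^p\le2\beta.\qquad∎$$

Let $\mathbf e_1$ be the first coordinate vector. Let $\tau(\omega)$ be the least cost of a path in $\omega$ from $B(0,\ell)$ to $B(h\mathbf e_1,\ell)$. Define $\mu_n$ by letting $\mu_nh$ be the smallest median of $\tau(\Pi\cap W)$. It does not depend on $a$ or $b$.

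**Lemma 5.** *We have $a^p/(30\ell)\le\mu_n\le2H^5b^p$, and hence*
$$s^4b^p\le\mu_nh^{0.1}.\tag{6}$$
*W.o.p., $|\tau(\Pi\cap W)-\mu_nh|\le\mu_nh^{0.7}$.*

*Proof.* Let $\omega$ be regular and let $\gamma$ attain $\tau(\omega)$. By (R3) and (4), $\tau(\omega)\le2H^5hb^p$.

Cut $\gamma$ into successive pieces, each stopped when it reaches distance $\ell$. A piece stays within $21\ell$ of its start and has $O(\ell^{d+1})$ vertices. By (R2), a complete piece starting in $W'$ costs at least $a^p$, so there are at most $2H^5h^{1.05}$ such pieces. Thus $\gamma$ stays in $B(0,h^{1.1})$ and has at most $h^{1.1}$ vertices. It also has at least $h/(30\ell)$ complete pieces. With Lemma 3, this proves the bounds on $\mu_n$.

Let $I(\omega)$ be the set of unit cubes that contain a vertex of $\gamma$. Suppose that $\omega'$ is regular and differs from $\omega$ in exactly $k$ cubes of $I(\omega)$, and arbitrarily outside $I(\omega)$. We claim that
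$$\tau(\omega')\le\tau(\omega)+(k+1)sb^p.\tag{7}$$

Let $Z$ be the union of the $k+2$ balls of radius $2H^2$ around $0$, $h\mathbf e_1$ and the centres of those cubes. A vertex $v$ of $\gamma$ outside $Z$ is cheap in $\omega'$. Indeed, the subpath given by Lemma 4 lies in $B(v,2Q)$ and so is still present in $\omega'$.

Choose a shortest subsequence of $\gamma$, with the same ends, in which successive terms either are consecutive in $\gamma$ or lie in a common ball of $Z$. By minimality each ball contains at most two terms. So at most $4(k+2)$ links of the subsequence have an end in $Z$, and each has length at most $4H^2$.

Replace each term in $Z$ by a cheap point of $\omega'$ within distance $2\ell$, taking the first in $B(0,\ell)$ and the last in $B(h\mathbf e_1,\ell)$. By (4), each affected link can be realized in $\omega'$ at cost at most $5H^7b^p$. The other links are steps of $\gamma$. This proves (7).

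We now use the following consequence of the convex distance inequality of Talagrand (1995). Let $\mathcal A,\mathcal B$ be events in a product probability space. Suppose that each $\omega\in\mathcal B$ has a set of at most $J$ coordinates such that every $\omega'\in\mathcal A$ differs from $\omega$ in at least $k$ of them. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-k^2/(4J)}$.

Take as coordinates the restrictions of $\Pi\cap W$ to the unit cubes. By (7), for every $t$,
$$\mathbb P(\text{regular},\ \tau\le t)\;\mathbb P(\text{regular},\ \tau\ge t+2h^{0.6}sb^p)\le e^{-h^{0.1}/4}.$$
Apply this with $t=\mu_nh$ and with $t=\mu_nh-2h^{0.6}sb^p$, and use Lemma 3 and (6). ∎

A *chart* at $z\in M$ is a map $\phi=(nf(z))^{1/d}\,O\circ\exp_z^{-1}$, where $O:T_zM\to\mathbb R^d$ is a linear isometry. Let $\omega_\phi$ be the image of the observations in $\phi^{-1}(W)$.

**Lemma 6.** *Uniformly over charts and events $\mathcal A$,*
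$$\mathbb P(\omega_\phi\in\mathcal A)\le2\,\mathbb P(\Pi\cap W\in\mathcal A)^{1/2}.$$
*For charts at finitely many fixed distinct points, the total variation distance between the sets $\omega_\phi$ and independent copies of $\Pi\cap W$ tends to $0$. This remains true if a fixed number of the $X_i$ are deleted.*

*Proof.* The image of $nP_X$ has a density $g$ on $W$ with $|g-1|\le\epsilon$, where $\epsilon=Ch^2/N$. Put $m=\int_Wg$. Then $m/n\le\epsilon$ and $\epsilon|W|=O(h^{2d+2}/N)\to0$. At a configuration $\{u_1,\dots,u_k\}$ with $k\le n$, the law of $\omega_\phi$ has density
$$e^{|W|}\frac{n!}{(n-k)!\,n^k}\Big(1-\frac mn\Big)^{n-k}\prod_{i}g(u_i)\le e^{\epsilon|W|}(1+3\epsilon)^k$$
with respect to that of $\Pi\cap W$. The second moment of this density is $1+O(\epsilon|W|)$, and the Cauchy–Schwarz inequality gives both conclusions for one chart. The same computation applies to a disjoint union of copies of $W$, and to $n-O(1)$ observations. ∎

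### Proof of Theorem 1

The bounds on $\mu_n$ follow from Lemma 5. Write $\sigma(u)=f(u)^{-p/d}$ and $D_u(v)=f(u)^{1/d}D(u,v)$.

*Step 1: charts.* Take charts whose centres form an $n^{-1}$-net of $(M,\rho_1)$ and whose directions $O^{-1}\mathbf e_1$ form, at each centre, an $n^{-1}$-net of the unit sphere. There are polynomially many. By Lemmas 3, 5 and 6, w.o.p. every $\omega_\phi$ in this family is regular and satisfies $|\tau(\omega_\phi)-\mu_nh|\le\mu_nh^{0.7}$. Also, w.o.p. every $D$-ball of radius $\ell$ contains an observation. We work on these events. The argument following (5) then shows that optimal paths in $M$ have steps of length at most $20\ell$.

For a chart at $z$ and distinct $u,v\in\phi^{-1}(W)$, both $f(u)/f(z)$ and $|\phi(u)-\phi(v)|/D_u(v)$ equal $1+O(h^2/N)$. Their $p$th powers equal $1+o(1/h)$. Up to this factor, $\sigma$ is constant on $\phi^{-1}(W)$, and the cost of a path there is $\sigma(z)$ times the cost of its image.

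*Step 2: transit points.* Call an observation $v$ a *transit point* if it lies on an optimal path that reaches distance $s/3$ from $v$ in both directions.

A transit point is cheap in every chart of the family that maps it into $B(0,h^2/2)$. To see this, stop the path on each side when its image reaches distance $H^2$ from $\phi(v)$. Since $H^2=o(s)$, this subpath consists of observations. It is optimal in $M$, so its image is efficient, and Lemma 4 applies.

Every $x\in M$ has a transit point $x^*$ with $D(x,x^*)\le s$ and $T(x,x^*)\le E(x)$. It is enough to take the first vertex at distance at least $s/2$ from $x$ on a path attaining $E(x)$.

Let $u,v$ be transit points with $D_u(v)\le2h$. Choose a chart with $|\phi(u)|\le1$ and $|\phi(v)-D_u(v)\mathbf e_1|\le1$. By (4) and (6),
$$T(u,v)\le\mu_nh^{1.1}\sigma(u).\tag{8}$$
Suppose in addition that $|D_u(v)-h|\le s^2$. Each of the balls $B(0,\ell)$ and $B(h\mathbf e_1,\ell)$ contains a cheap point. By Lemma 4, a path attaining $\tau(\omega_\phi)$ has a cheap vertex within $2H^2$ of each end. Joining $\phi(u)$ and $\phi(v)$ to these points by (4) gives
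$$|T_{\omega_\phi}(\phi(u),\phi(v))-\tau(\omega_\phi)|\le s^3b^p.$$
Hence the least cost of a path from $u$ to $v$ inside $\phi^{-1}(W)$ is
$$\big(1+O(h^{-0.3})\big)\,\mu_nh\,\sigma(u).\tag{9}$$

Now let $x,y$ be separated. Then $D(x,y)\ge h^2$, so a curve from $x$ to $y$ travels at least $h^2$ within the $D$-ball of that radius around either point. Therefore
$$N\rho_p(x,y)\ge ch^2(\sigma(x)+\sigma(y)).\tag{10}$$

*Step 3: upper bound.* Follow a $\rho_p$-minimizing curve from $z_0=x$ to $y$. Let $z_{j+1}$ be its first point after $z_j$ with $D_{z_j}(z_{j+1})=h$, and let $z_J$ be the last point so defined. The arc from $z_j$ to $z_{j+1}$ contributes at least $(1-1/h)h\sigma(z_j)$ to $N\rho_p(x,y)$. By (8), (9) and (10),
$$\begin{aligned}T(x,y)-E(x)-E(y)&\le\sum_{j<J}T(z_j^*,z_{j+1}^*)+T(z_J^*,y^*)\\&\le\big(1+O(h^{-0.3})\big)\mu_nN\rho_p(x,y).\end{aligned}$$

*Step 4: lower bound.* On an optimal path from $x$ to $y$, let $x'$ be the first vertex with $D(x,x')\ge s$, and $y'$ the last with $D(y',y)\ge s$. The parts before $x'$ and after $y'$ cost at least $E(x)$ and $E(y)$. All vertices from $x'$ to $y'$ are transit points.

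On this middle part, put $u_0=x'$ and let $u_{j+1}$ be the first vertex after $u_j$ with $D_{u_j}(u_{j+1})\ge h$. Let $u_J$ be the last vertex so defined. The piece from $u_j$ to $u_{j+1}$ stays inside the chart used for (9), and $N\rho_p(u_j,u_{j+1})\le(h+O(\ell))\sigma(u_j)$. Also
$$N\rho_p(x,u_0)+N\rho_p(u_J,y)\le Ch(\sigma(x)+\sigma(y)).$$
Summing (9), and using the triangle inequality and (10), we obtain
$$T(x,y)-E(x)-E(y)\ge\big(1-O(h^{-0.3})\big)\mu_nN\rho_p(x,y).$$
Since $h^{-0.2}=n^{-\kappa}$, the theorem follows. ∎

### Proof of Lemma 1

The constants below depend on $f$ only through $\min f$ and $\|f\|_{C^2}$, so by approximation we may assume that $f$ is smooth. The distance $\rho_p$ belongs to the metric $g_p=f^{2(1-p)/d}g_1$, and $C^{-p}g_1\le g_p\le C^pg_1$. The formula for a conformal change gives
$$\mathrm{Ric}_{g_p}\ge-Cp^2g_1\ge-(d-1)k^2g_p$$
for some $1\le k\le C^p$.

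Let $V(r)$ be the $g_p$-volume of the $\rho_p$-ball of radius $r$ around $y$. By the Bishop–Gromov theorem (Petersen, 2006), $V(r)/\int_0^r\sinh^{d-1}(ku)\,du$ is nonincreasing. Hence $V$ is locally Lipschitz and $V'(r)\le C(k+1/r)V(r)$ almost everywhere. Since $V(r)\le C^p\min\{1,r^d\}$, we get $V'\le C^p$. Finally, $P_X$ has density $f^p\le C^p$ with respect to the $g_p$-volume. ∎

### Proof of Lemma 2

(a) The first inequality is immediate. For the second, stop a path attaining $R_n(x)$ when it reaches distance $s$. W.o.p. every $D$-ball of radius $s$ holds $O(s^d)$ observations, so the path has at most $s^{d+1}$ steps.

(b) We first show, by a Peierls argument, that
$$\mathbb P\Big(\sup_{y:\,D(x,y)\le1}R_n(y)>r\Big)\le Ce^{-cr^d}\qquad(0<r\le\ell).\tag{11}$$
We may assume that $r$ exceeds a large constant. Use normal coordinates at $x$, dilated by $N$. Consider a two-dimensional square array of cubes of side $r/(4\sqrt d)$, centred at $0$ and of half-width $2s+O(r)$. If a chain of adjacent occupied cubes joins the central cube to the boundary, the supremum in (11) is at most $r$.

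Otherwise the central cube is empty or is surrounded by a circuit of empty cubes, with diagonal moves allowed. There are at most $k8^k$ such circuits of length $k$, and each is empty with probability at most $e^{-ckr^d}$. Summing over $k$ gives (11). The same proof works with $n-1$ observations.

Boundedness in probability follows from (11). The uniform bound follows by taking $r^d=C\log n$, a net of $O(n)$ points, and the Borel–Cantelli lemma. Likewise $R_{2^k}(x)^d=O(\log k)$ a.s. Since $s_nn^{-1/d}$ is eventually decreasing,
$$R_n\le2R_{2^k}\qquad\text{for }2^k\le n\le2^{k+1},\tag{12}$$
which completes (b).

(c) Let $Z_k=\#\{i\le2^{k+1}:R_{2^k}(X_i)>r\}$. By (11), $\mathbb EZ_k\le C2^ke^{-cr^d}$. Use the scales of $n=2^k$. Resampling one observation affects only its own term and those of the observations within distance $2s$ of its old or new position. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_k\le C2^ks^{2d}$. By Chebyshev's inequality and the Borel–Cantelli lemma, $2^{-k}(Z_k-\mathbb EZ_k)\to0$ a.s. Finally, (12) gives $G_n(2r)\le2^{-k}Z_k$.

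(d) Take a chart at $x_j$ and fix $r>0$ and $0<\epsilon<1$. The event $\{f(x_j)^{1/d}R_n(x_j)\le r\}$ lies between the two events that a $(1\mp\epsilon)r$-path from $0$ in $\omega_\phi\cup\{0\}$ reaches distance $f(x_j)^{1/d}s$. For $\Pi$, their probabilities tend to $\theta((1\mp\epsilon)r)$. Apply Lemma 6, and let $\epsilon\to0$ for $r\ne r_c$, using (P3). ∎

### Proof of Theorem 2 and Corollary 1

Let $\eta_n$ be the proportion of pairs of observations that are not separated. By the inequality of Hoeffding (1963) for U-statistics, $\eta_n\to0$ a.s.

**Lemma 7.** *Let $0<\gamma\le\kappa$. There is $c_0>0$ such that, if $1\le p\le c_0\log n$, there are variables $\varepsilon_n\to0$ a.s. with the following property. Let $S\subset M$, and let $\hat\rho$ be a symmetric function with $|\hat\rho-\rho_p|\le n^{-\gamma}$ on all separated pairs in $S$. Then, for all $x\in S$, the statistic (2) computed with $\hat\rho$ differs from $\mathrm{WLD}_p(x)$ by at most*
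$$\varepsilon_n+\tfrac2n\,\#\{i\le n:X_i\notin S\}.$$

*Proof.* For real $u$, let
$$I^u_{ij}(x)=\mathbf 1\big\{\max\{\rho_p(x,X_i),\rho_p(x,X_j)\}\le\rho_p(X_i,X_j)+u\big\},$$
and let $V_n^u(x)$ be its average over pairs. By Lemma 1, $|\mathbb EV_n^u(x)-\mathrm{WLD}_p(x)|\le C^p|u|$.

Put $t=n^{-\gamma}$. Choose $c_0$ so small that $C^pt\to0$ and that $\rho_p\le t$ on pairs that are not separated. If $\rho_p(x,x')\le t$, then $V_n^{u-t}(x')\le V_n^u(x)\le V_n^{u+t}(x')$. Hoeffding's inequality on a $t$-net of polynomial size now gives
$$\sup_x|V_n^{\pm3t}(x)-\mathrm{WLD}_p(x)|\to0\quad\text{a.s.}$$

Let $x,X_i,X_j\in S$, with $X_i,X_j$ separated. The indicator computed with $\hat\rho$ lies between $I_{ij}^{-3t}(x)$ and $I_{ij}^{3t}(x)$. This follows from the hypothesis if $x$ is separated from both points, and otherwise the two bounds are $0$ and $1$. The remaining pairs have proportion at most $\eta_n+\frac2n\#\{i:X_i\notin S\}$. ∎

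Corollary 1 follows from Theorem 1 and Lemma 7, with $S=M$, $\gamma=\kappa/2$ and $\hat\rho(x,y)=\{T(x,y)-E(x)-E(y)\}/(\mu_nN)$. Indeed $\rho_p\le C^p\le n^{\kappa/2}$ when $c_0$ is small.

*Consistency.* In all three cases $p=o(\log n)$, so $\mu_n$ and $\max\rho_p$ are $n^{o(1)}$. Fix a small $\epsilon>0$ and put
$$S=\{x:R_n(x)^p\le N^{1-\epsilon}\},\qquad\hat\rho=T/(\mu_nN).$$
By Lemma 2(a), $E/(\mu_nN)\le N^{-\epsilon+o(1)}$ on $S$. By Theorem 1, Lemma 7 applies with $\gamma=\frac12\min\{\kappa,\epsilon/d\}$. Since $N^{(1-\epsilon)/p}\to\infty$, Lemma 2(c) gives $\sup_{x\in S}\Delta_n(x)\to0$ a.s.

It remains to use Lemma 2(b). In case (a), $\mathbb P(x\in S)\to1$. In case (b), for small $\epsilon$ and any $C$, we have $(C\log\log n)^{p/d}\le N^{1-\epsilon}$ eventually, so a.s. $x\in S$ for all large $n$. In case (c) the same holds for $(C\log n)^{p/d}$, so a.s. $S=M$ for all large $n$.

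*Inconsistency.* We need two observations. First, let $q=q_n$ satisfy $\log n/\log\log n\le q=O(\log n)$. Apply Theorem 1 with power $q$, and Lemma 2(a). Almost surely for large $n$, separated observations with exit radii at most $r$ satisfy
$$N^qL_q(X_i,X_j)\le2s^{d+1}r^q+sC_1^qN,$$
for a constant $C_1$. If $r\ge C_1N^{1/q}$, the right side is at most $(2r)^q$. Since $L_p^{1/p}$ is nonincreasing in $p$, we get $T(X_i,X_j)\le(2r)^p$ for every $p\ge q$. If the $D$-ball of radius $2r$ around $x$ is empty, then $T(x,X_i)\ge(2r)^p$, so such pairs are not counted in (2). Thus
$$\widehat{\mathrm{WLD}}_{p,n}(x)\le2G_n(r)+\eta_n\quad\text{if }\ p\ge q,\ \ r\ge C_1N^{1/q},\ \ D(x,\mathcal X_n)\ge2r.\tag{13}$$

Second, among any three points, one is opposite a longest side. By exchangeability, for every $p$ and every Borel set $A$,
$$\int_A\mathrm{WLD}_p\,dP_X\ge\tfrac13P_X(A)^3.\tag{14}$$
By Fatou's lemma, (14) also holds for any upper limit $w$ of such depths, or of averages of them. Taking $A=\{w=0\}$ shows that $w>0$ almost everywhere.

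(a) Suppose that $p_n\ge q_n=c\log n$ along a subsequence, and let $w$ be the upper limit of $\mathrm{WLD}_{p_n}$ along it. Fix $x$ with $w(x)>0$. Here $N^{1/q}$ is constant, so by Lemma 2(c) we can fix $r\ge C_1N^{1/q}$ with $\limsup G_n(r)<w(x)/8$ a.s. The ball of radius $2r$ around $x$ is empty with probability at least $e^{-Cr^d}$. By (13),
$$\limsup_n\mathbb P\big(\Delta_n(x)>w(x)/2\big)>0.$$

(b) Take $q_n=(1+\epsilon)\log n/\log\log\log n\le p_n$ and $r_n=C_1N^{1/q}$. Then $r_n\to\infty$ and $r_n^d=o(\log\log n)$. Put $n_k=2^{k^2}$ and
$$w=\limsup_m\frac1m\sum_{k\le m}\mathrm{WLD}_{p_{n_k}}.$$
Fix $x$ with $w(x)>0$. The set $\mathcal K=\{k:\mathrm{WLD}_{p_{n_k}}(x)\ge w(x)/2\}$ has positive upper density, so $\sum_{k\in\mathcal K}k^{-1/2}=\infty$.

Let $B_k$ be the $\rho_1$-ball around $x$ of radius $2r_{n_k}n_k^{-1/d}$. Its probability is $o(\log k)/n_k$. The events that all $X_i$ with $n_{k-1}<i\le n_k$ avoid $B_k$ are independent and have probability $k^{-o(1)}$. So a.s. they occur for infinitely many $k\in\mathcal K$. The probability that one of the first $n_{k-1}$ observations lies in $B_k$ is $O(4^{-k}\log k)$, which is summable. By (13) and Lemma 2(c), $\limsup\Delta_n(x)\ge w(x)/2$ a.s.

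(c) Take $q_n=(1+\epsilon)\log n/\log\log n\le p_n$ and $r_n=C_1N^{1/q}$. Then $r_n\to\infty$ and $r_n^d=o(\log n)$. Fix $\delta\in(0,1/3)$. By (14) with $A=M$, the set $\{\mathrm{WLD}_{p_n}\ge1/3-\delta\}$ has probability at least $\delta$. It therefore contains the centres of at least $c\delta n/r_n^d$ disjoint $D$-balls of radius $2r_n$. Each is empty with probability $n^{-o(1)}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence the probability that all these balls are occupied is at most the product of the individual probabilities, which is at most $e^{-\sqrt n}$. By (13) and Lemma 2(c), $\liminf_n\sup_x\Delta_n(x)\ge1/3-\delta$ a.s. Let $\delta\to0$. ∎

### Proof of Theorem 3

Fix $x$, and write $Y_0=R_n(x)$ and $Y_i=R_n(X_i)$. Condition on $X_1,\dots,X_4$. For fixed $r$ and large $n$, deleting these four observations does not affect the events $\{Y_i\le r\}$, $0\le i\le4$. So Lemma 2(d) shows that $Y_0$ and the pairs $(X_i,Y_i)$, $1\le i\le4$, converge jointly in law to independent limits. In the limit, the radius at a point $z$ has the law of $f(z)^{-1/d}R$. This law has no atom in $[r_f,\infty)$, by (P3).

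With probability tending to one, $x,X_1,X_2$ are pairwise separated. Subtracting two instances of Theorem 1 cancels $E(X_1)$ and leaves
$$\begin{aligned}T(X_1,X_2)-T(x,X_1)={}&E(X_2)-E(x)\\&+\mu_nN\big\{\rho_p(X_1,X_2)-\rho_p(x,X_1)+O(n^{-\kappa}\max\rho_p)\big\}.\end{aligned}\tag{15}$$
By Lemma 2(a), $E^{1/p}=(1+o(1))R_n$. By Theorem 1, $(\mu_nN)^{1/p}\to r_*$, so $\limsup(\mu_nN\max\rho_p)^{1/p}\le r_f$. Hence, outside an event of vanishing probability:

- **(i)** If $\max\{Y_0,Y_2\}>r_f$, then (15) has the sign of $Y_2-Y_0$.

When $f$ is constant, rescale $g_1$ so that $f=1$, which changes none of the depths. Then $r_f=r_*$ and $\rho_p=\rho_1$. By Lemma 1, $\rho_1(X_1,X_2)\ne\rho_1(x,X_1)$ a.s. So in this case we also have, outside an event of vanishing probability:

- **(ii)** If $\max\{Y_0,Y_2\}\le r_*$, then (15) has the sign of $\rho_1(X_1,X_2)-\rho_1(x,X_1)$.

The same rules hold with $X_1$ and $X_2$ exchanged.

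(a) Let $J_{ij}$ be the indicator in (2) with its two comparisons decided by (i) and (ii). By exchangeability, the average $\bar J$ of the $J_{ij}$ differs from $\widehat{\mathrm{WLD}}_{p,n}(x)$ by $o(1)$ in $L^1$. Each $J_{ij}$ is a fixed function of $(Y_0,X_i,Y_i,X_j,Y_j)$, continuous almost everywhere for the limit law. Let $\Psi(Y_0)$ be its conditional mean given $Y_0$ under that law.

For $r>r_*$, both other radii must exceed $r$, so $\Psi(r)=(1-\theta(r))^2$. For $r\le r_*$, we distinguish whether two, one or none of the other radii exceed $r_*$, and obtain
$$\Psi(r)=\alpha^2+2\alpha(1-\alpha)\mathrm{BD}(x)+(1-\alpha)^2\mathrm{LD}(x).$$
Exchangeability and the independence of the limits give
$$\mathbb E\big(\bar J-\Psi(Y_0)\big)^2=\mathbb E\big[(J_{12}-\Psi(Y_0))(J_{34}-\Psi(Y_0))\big]+O(1/n)\to0.$$
Thus $\widehat{\mathrm{WLD}}_{p,n}(x)-\Psi(R_n(x))\to0$ in probability. By (P3), the event $\{R>r_*\}$ has probability $\alpha$, and on it $1-\theta(R)$ is uniform on $(0,\alpha)$. So $\Psi(R)$ has the law of $\psi(x,U)$, and Lemma 2(d) gives the joint convergence.

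(b) Now let $J_{ij}=\mathbf 1\{\min\{Y_i,Y_j\}>\max\{Y_0,r_f\}\}$. The same second moment computation gives $\bar J-F(\max\{Y_0,r_f\})^2\to0$ in probability. By (i), outside an event of vanishing probability, the indicator of the pair $(X_1,X_2)$ in (2) is at least $J_{12}$, with equality when $Y_0>r_f$.

Up to an error that tends to zero in probability, the estimator therefore equals $F(Y_0)^2\le F(r_f)^2$ when $Y_0>r_f$, and is at least $F(r_f)^2$ otherwise. Lemma 2(d) completes the proof. ∎
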